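\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ss}{\mathbf{S}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Zb}{\mathbf{Z}}
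\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Proc}[1]{\textup{\textsc{#1}}}

\title{A short proof of soundness and completeness for the removal of summations
from identification formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A summation in a causal identification formula can often be carried out once its factors
have been completed to a joint distribution. Lodato, Hiranandani and Iyer \cite{lhi} (LHI) gave a
polynomial procedure for this task, and proved that it is sound and that, on minimal terms, it
eliminates a given variable whenever joins and insertions can. We give a shorter proof of this
result, for the same procedure and under the same hypotheses. The original argument converts an
arbitrary joint distribution, in four steps, into the one that the procedure builds. We replace
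these steps by one computation, in which the joint is truncated at a variable and the conditional
distribution of that variable is read off.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the effect of an intervention is determined by a causal diagram $G$ and by the observational
distribution $P$, the ID algorithm of Shpitser and Pearl \cite{shpitserpearl} finds a formula for it,
using the c-component factorisation of Tian and Pearl \cite{tianpearl}. The building blocks of this
formula are sums of products of conditional distributions, or \emph{terms}, and some of the sums are
unnecessary.

Take for instance the chain $s\to z\to x\to y$ with the further edge $s\to y$, a variant of an
example in \cite[Section~3]{tk}. The formula found by ID is
\[
  P(z,y\mid\hat{x})=\sum_s P(s)\,P(z\mid s)\,P(y\mid s,x).
\]
The summand differs from the joint distribution $P(s,z,x,y)$ by the single factor $P(x\mid z)$, which
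does not involve $s$. We may therefore \emph{insert} this factor, \emph{join} the four terms by the
chain rule, sum, and divide:
\[
  P(z,y\mid\hat{x})=\frac{P(z,x,y)}{P(x\mid z)}=P(z)\,P(y\mid z,x).
\]
A joint distribution obtained in this way is called an \emph{assembly}, and the summed variable is
said to be \emph{eliminated}.

The method is due to Tikka and Karvanen \cite{tk}, whose algorithm looks for the conditioning set of
each join and insertion in a power set. LHI \cite{lhi} removed this search. Their procedure tries one
assembly, fixed in advance, and their main result is that nothing is lost by doing so: the output is
always correct, and on minimal terms the attempt succeeds as soon as any assembly exists
\cite[Proposition~5.1 and Corollary~6.1]{lhi}. The difficulty lies in the second statement. An
arbitrary assembly may use variables that the procedure ignores, may keep as conditions variables
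that the procedure inserts, and may have been put together in another order. The proof of LHI, the
only one known to us, removes these discrepancies one after another.

We treat them together. For each variable $x$ that the procedure visits, we sum out first the heads
of the assembly above $x$, and then everything except $x$ and the variables of the procedure below
it. What remains displays the conditional distribution of $x$, and shows it to be the term that the
procedure uses (Lemma~\ref{lem:trunc}). The truncation itself is a classical device. It is the removal
of barren nodes of Shachter \cite{shachter} and the passage to an ancestral set of Lauritzen, Dawid,
Larsen and Leimer \cite{ldll}, and quotients of truncated products describe the ratios written by ID
in \cite[Lemma~4]{tianpearl} and \cite[Section~3.1]{lhi2}. Our contribution is to apply it to an
assembly, where it makes the conversion of one assembly into another unnecessary.

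Section~\ref{sec:setting} gives the definitions, Section~\ref{sec:join} treats a single join, and
Section~\ref{sec:trunc} proves the truncation lemma. The procedure is recalled in
Section~\ref{sec:algo}, the theorem is proved in Section~\ref{sec:sc}, and Section~\ref{sec:concl}
states its scope. No result of \cite{lhi} or \cite{tk} is assumed; Appendix~\ref{app:compare} records
which parts of the original argument are replaced and which are kept.

\section{Setting, minimal terms and assemblies}
\label{sec:setting}

This section recalls the setting of \cite[Section~2]{lhi}. The variables are discrete, and $P$ is
positive and faithful to $G$, so that a d-separation test in $G$ decides a conditional independence
in $P$. We fix a topological order $<$ of $G$. For a set $\Wb$ of variables, $\Wb_{<x}$ denotes its
members below $x$, and $\Wb_{\le x}$, $\Wb_{>x}$, $\Wb_{\ge x}$ are defined likewise.

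A term $P(\Wb\mid\Zb)$ has \emph{heads} $\Wb$ and \emph{conditions} $\Zb$, two disjoint sets. A
function is \emph{free of} a variable when its value does not change with that variable. For
$\Cb\subseteq\Zb$, the term $P(\Wb\mid\Cb)$ is a weighted average of $P(\Wb\mid\Zb)$ over
$\Zb\setminus\Cb$, whence
\begin{equation}\label{eq:free}
  P(\Wb\mid\Zb)\text{ is free of }\Zb\setminus\Cb
  \iff P(\Wb\mid\Zb)=P(\Wb\mid\Cb)
  \iff \Wb\indep\Zb\setminus\Cb\mid\Cb .
\end{equation}
The independence then also holds with any subset of $\Zb\setminus\Cb$ in its place
(\emph{decomposition}).

\begin{definition}\label{def:min}
A condition of a term is \emph{idle} if the term is free of it, and a term without idle conditions
is \emph{minimal}. The function \Proc{Minimize} deletes the idle conditions of a term, which by
\eqref{eq:free} leaves its value unchanged.
\end{definition}

An \emph{atomic expression} is a sum $\sum_{\Ss}\prod_{t\in\Tb}t$ in which each term has one head and
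is conditioned on variables below that head, the heads are distinct, and every variable of $\Ss$ is a
head. Those written by ID have minimal terms, as LHI observe. Indeed, the conditions written for a
head $V$ are the other members and the parents of the c-component $T$ of $V$ in the subgraph on $V$
and its predecessors \cite{tianpearl}. Each of them is linked to $V$ by a path whose inner vertices
are colliders in $T$, and such a path is open given the other conditions.

Fix an atomic expression and a variable $S\in\Ss$.

\begin{definition}\label{def:part}
The terms of $\Tb$ that have $S$ as head or as condition are the \emph{participating} terms, written
$P(h\mid C_h)$ for $h\in\Hb$, and $\Oo$ is the set of the remaining terms. We put
\[
  \Kb:=\Hb\cup\bigcup_{h\in\Hb}C_h,\qquad \Rb:=\Kb_{>S}\setminus\Hb,\qquad
  C_x:=\Kb_{<x}\setminus\{S\}\quad\text{for }x\in\Rb,
\]
and call $P(x\mid C_x)$, for $x\in\Rb$, the \emph{inserted} terms.
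\end{definition}

The lowest participating head is $S$. Hence $\Kb_{\ge S}=\Hb\cup\Rb$, and every $x\in\Kb_{\ge S}$ now
has one term $P(x\mid C_x)$, with $C_x\subseteq\Kb_{<x}$. These are the terms that the procedure tries
to join, whereas a general assembly may complete the participating terms in other ways.

\begin{definition}\label{def:assembly}
An \emph{assembly for $S$} is an identity
\begin{equation}\label{eq:assembly}
  P(\Ab\mid\Bb)=\prod_{a\in\Ab}t_a,\qquad \Hb\subseteq\Ab,\quad\Ab\cap\Bb=\emptyset,
\end{equation}
in which $t_a$ is a term with head $a$ that depends only on $\Bb\cup\Ab_{\le a}$, with
$t_h=P(h\mid C_h)$ for $h\in\Hb$ and $t_a$ free of $S$ for $a\notin\Hb$.
\end{definition}

Taking $t_a=P(a\mid\Bb\cup\Ab_{<a})$ gives the assemblies of \cite[Definition~2.3]{lhi}, both full
and reduced. Since \eqref{eq:assembly} prescribes no order of multiplication, it also covers the
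joints of \cite[Appendix~A.2]{lhi}, which are built in an arbitrary order from terms that depend on
no variable above their heads.

\section{The join of two terms}
\label{sec:join}

The basic step of the procedure multiplies a joint $P(\Jb\mid\Db)$ by a term $P(V\mid\Cb)$, where
$\Jb$ is disjoint from $\Cb\cup\{V\}$. Let $f$ be their product, and let
$\Cc:=(\Db\cup\Cb)\setminus\{V\}$.

\begin{lemma}[The tests of a join]\label{lem:join}
The equality $f=P(\Jb,V\mid\Cc)$ holds if and only if
\begin{equation}\label{eq:tests}
  \Jb\indep(\Cb\cup\{V\})\setminus\Db\mid\Db
  \qquad\text{and}\qquad
  V\indep\Db\setminus(\Cb\cup\{V\})\mid\Cb .
\end{equation}
\end{lemma}

\begin{proof}
The two factors of $f$ are $f/\sum_{\Jb}f$ and $\sum_{\Jb}f$, and the same operations recover the two
factors of $P(\Jb,V\mid\Cc)=P(\Jb\mid V,\Cc)\,P(V\mid\Cc)$. The products are thus equal exactly when
$P(\Jb\mid\Db)=P(\Jb\mid V,\Cc)$ and $P(V\mid\Cb)=P(V\mid\Cc)$, which is \eqref{eq:tests} by
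\eqref{eq:free}.
\end{proof}

We shall need only the ``if'' part. The uniqueness of the join set \cite[Theorem~3.1]{lhi} plays no
role in our proof, but it consists of the lemma and of the following consequence of the same
observation.

\begin{corollary}\label{cor:unique}
If both terms are minimal and $f=P(\Jb,V\mid\Zb)$, then $\Cc\subseteq\Zb$, the conditions in
$\Zb\setminus\Cc$ are idle, and $P(\Jb,V\mid\Cc)$ is a minimal term equal to $f$.
\end{corollary}

\begin{proof}
If $f$ were free of some $c\in\Cc$, so would be both of its factors $f/\sum_{\Jb}f$ and
$\sum_{\Jb}f$, contrary to minimality. Since $f$ involves only $\Jb$, $V$ and $\Cc$, the conditions of
$P(\Jb,V\mid\Zb)$ that are not idle are exactly the members of $\Cc$, and \eqref{eq:free} deletes the
others.
\end{proof}

\section{Truncation of an assembly}
\label{sec:trunc}

This section contains the main step. Whatever assembly exists, the terms of
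Definition~\ref{def:part} are factors of the chain rule for $P(\Kb)$.

\begin{lemma}[Truncation]\label{lem:trunc}
If the participating terms are minimal and an assembly for $S$ exists, then
\begin{equation}\label{eq:local}
  P(x\mid\Kb_{<x})=P(x\mid C_x)\qquad\text{for every }x\in\Kb_{\ge S}.
\end{equation}
\end{lemma}

\begin{proof}
A minimal term depends on each of its conditions, so $\Kb\subseteq\Ab\cup\Bb$. Multiply
\eqref{eq:assembly} by $P(\Bb)$ and sum over the variables of $\Ab_{>x}$, the highest first. When its
turn comes, each of them enters only its own factor, which sums to one, so that
\[
  P(\Bb\cup\Ab_{\le x})=P(\Bb)\prod_{a\in\Ab_{\le x}}t_a .
\]
Now sum over $\Ub:=(\Bb\cup\Ab_{\le x})\setminus\Kb_{\le x}$. The participating terms still present
involve only $\Kb_{\le x}$ and come out of the sum:
\begin{equation}\label{eq:cut}
  P(\Kb_{\le x})=q\prod_{h\in\Hb_{\le x}}P(h\mid C_h),
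  \qquad q:=\sum_{\Ub}P(\Bb)\prod_{a\in\Ab_{\le x}\setminus\Hb}t_a .
\end{equation}
The term $P(x\mid\Kb_{<x})$ is $P(\Kb_{\le x})$ divided by its sum over $x$, and in this quotient the
factors with $h<x$ cancel.

If $x\in\Hb$, then $x\notin\Bb$ and every $t_a$ in $q$ has $a<x$. Hence $q$ is free of $x$ and cancels
too, leaving $P(x\mid C_x)$.

If $x\in\Rb$, the quotient is $q/\sum_xq$. It is free of $S$, because $P(\Bb)$ and every $t_a$ in $q$
are, and by \eqref{eq:free} it equals $P(x\mid\Kb_{<x}\setminus\{S\})=P(x\mid C_x)$.
\end{proof}

The proof never asks whether a variable of $\Rb$ is a head or a condition of the assembly, as the
following example illustrates.

\begin{example}[two assemblies, one computation]\label{ex:two}
In the graph $s\to y\leftarrow x\leftarrow u$, with the order $s<u<x<y$, consider
$\sum_sP(s)\,P(y\mid s,x)$. Here $\Hb=\{s,y\}$, $\Rb=\{x\}$ and $C_x=\emptyset$. Two assemblies for $s$
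are
\[
  P(s,y\mid x)=P(s)\,P(y\mid s,x)
  \qquad\text{and}\qquad
  P(s,x,y\mid u)=P(s)\,P(x\mid u)\,P(y\mid s,x).
\]
The first keeps $x$ as a condition, and the second makes it a head with the help of $u\notin\Kb$. For
both, \eqref{eq:cut} at $x$ reads $P(s,x)=q\,P(s)$, with $q=P(x)$ and $q=\sum_uP(u)\,P(x\mid u)$
respectively, and gives $P(x\mid s)=P(x)$.
\end{example}

\section{The procedure}
\label{sec:algo}

The procedure of LHI tries the summation variables from the highest down, starts afresh after each
success, and stops when no remaining variable can be eliminated. Algorithm~\ref{alg:elim} is its
attempt on one variable, written as a single loop.

\begin{algorithm}[htbp]
\caption{One attempt of the procedure of \cite{lhi}, on the summation variable $S$.}
\label{alg:elim}
\begin{algorithmic}[1]
\Function{Eliminate}{$\Tb,S$}
  \State compute $\Hb$, $\Oo$, $\Kb$ and the sets $C_x$ of Definition~\ref{def:part};\ \
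         $\Jb\gets\emptyset$;\ \ $\Db\gets\emptyset$
  \For{$x\in\Kb_{\ge S}$, in decreasing order}
    \If{\eqref{eq:tests} fails in $G$ for $V=x$, $\Cb=C_x$} \Return \Proc{fail}
    \EndIf
    \State $\Jb\gets\Jb\cup\{x\}$;\ \ $\Db\gets(\Db\cup C_x)\setminus\{x\}$
  \EndFor
  \State \Return $\Oo\cup\bigl\{\Proc{Minimize}\bigl(P(h\mid\Kb_{<h}\setminus\{S\})\bigr):
         h\in\Hb\setminus\{S\}\bigr\}$
\EndFunction
\end{algorithmic}
\end{algorithm}

Since $C_y\subseteq\Kb_{<y}$ for every $y$, the loop arrives at $x$ with
\begin{equation}\label{eq:state}
  \Jb=\Kb_{>x},\qquad \Db=\Bigl(\bigcup_{y\in\Jb}C_y\Bigr)\setminus\Jb\subseteq\Kb_{\le x}.
\end{equation}

In \cite[Algorithms~1--4]{lhi} the loop is distributed over the functions \Proc{Join}, \Proc{Insert}
and \Proc{Factorize}. The two presentations perform the same tests and return the same terms, by
\eqref{eq:state} and because each variable of $\Kb\setminus\Hb$ is a condition of a participating term
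with a higher head.
\begin{enumerate}[label=\arabic*.,leftmargin=*,nosep]
  \item \Proc{Join} takes the participating heads $V$ in decreasing order, the first without a test
    (for $\Jb=\Db=\emptyset$ our tests are vacuous). Before testing \eqref{eq:tests} it inserts
    $\Db_{>V}$, from the top, and this set consists of the variables of $\Kb$ between $V$ and the
    previous participating head.
  \item \Proc{Insert} tests $\Jb\indep C_x\setminus\Db\mid\Db$ and $x\indep S\mid C_x$. These are the
    tests \eqref{eq:tests}, since $\{x,S\}\subseteq\Db\subseteq C_x\cup\{x,S\}$ when $x\in\Rb$. Both
    functions update $\Jb$ and $\Db$ as above.
  \item \Proc{Factorize} conditions each $h\in\Hb\setminus\{S\}$ on $(\Db\cup\Jb_{<h})\setminus\{S\}$
    and minimises. This set is $\Kb_{<h}\setminus\{S\}$, since the loop ends with $\Jb=\Kb_{\ge S}$ and
    $\Db=\Kb_{<S}$.
\end{enumerate}

\section{Soundness and completeness}
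\label{sec:sc}

We can now prove the result of LHI. Both of its parts follow from one invariant of the loop.

\begin{theorem}[{\cite[Proposition~5.1 and Corollary~6.1]{lhi}}]\label{thm:main}
Let $\sum_{\Ss}\prod_{t\in\Tb}t$ be an atomic expression, and let $S\in\Ss$.
\begin{enumerate}[label=(\roman*),nosep]
  \item If the attempt on $S$ succeeds, the product of the returned terms is
    $\sum_S\prod_{t\in\Tb}t$. None of them contains $S$, and the new ones are minimal and conditioned
    on variables below their heads.
  \item If the participating terms are minimal and an assembly for $S$ exists, the attempt on $S$
    succeeds.
\end{enumerate}
\end{theorem}

\begin{proof}
As long as no test has failed,
\begin{equation}\label{eq:inv}
  P(\Jb\mid\Db)=\prod_{y\in\Jb}P(y\mid C_y):
\end{equation}
both sides are $1$ at the start, and each pass of the loop preserves the equality by
Lemma~\ref{lem:join}.

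(i) When the loop ends, the left-hand side of \eqref{eq:inv} is $P(\Kb_{\ge S}\mid\Kb_{<S})$. Sum
both sides over $S$, and expand $P(\Kb_{>S}\mid\Kb_{<S})$ by the chain rule:
\[
  \prod_{x\in\Kb_{>S}}P(x\mid\Kb_{<x}\setminus\{S\})
  =\prod_{x\in\Rb}P(x\mid\Kb_{<x}\setminus\{S\})\;\sum_S\prod_{h\in\Hb}P(h\mid C_h).
\]
The factors with $x\in\Rb$ cancel, and those left over are the new terms before minimisation.
Multiplying by the terms of $\Oo$, which do not contain $S$, gives the stated equality. The other
assertions hold by construction.

(ii) Suppose that the loop has arrived at $x$. By \eqref{eq:state}, \eqref{eq:inv},
Lemma~\ref{lem:trunc} and the chain rule,
\[
  P(\Jb\mid\Db)=\prod_{y\in\Kb_{>x}}P(y\mid\Kb_{<y})=P(\Jb\mid\Kb_{\le x})
  \qquad\text{and}\qquad
  P(x\mid C_x)=P(x\mid\Kb_{<x}).
\]
By \eqref{eq:free}, $\Jb\indep\Kb_{\le x}\setminus\Db\mid\Db$ and
$x\indep\Kb_{<x}\setminus C_x\mid C_x$. Both $C_x\cup\{x\}$ and $\Db$ lie in $\Kb_{\le x}$, so
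decomposition gives the two tests \eqref{eq:tests} at $x$. Hence no test fails.
\end{proof}

By (i), a successful attempt turns an atomic expression with minimal terms into another, of the same
value, with the same heads apart from $S$. The theorem therefore applies at every attempt of a run
that starts from minimal terms, in particular from an atomic expression of ID, and the run returns an
expression equal to its input.

The cost bound of \cite[Proposition~5.2]{lhi} can be read off Algorithm~\ref{alg:elim}. With $n$
variables, $k$ of them summed, a run has at most $k+(k-1)+\dots+1$ attempts, each with at most $2n$
tests in the loop and $n$ minimisations. A minimisation that restarts its scan after each deletion, as
in \cite{lhi}, takes $O(n^2)$ tests, for a total of $O(k^2n^3)$. A deletion does not change the value
of the term, however, and so does not change which of the other conditions are idle. One scan thus
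gives the same output, with $O(k^2n^2)$ tests in all.

\section{Conclusion}
\label{sec:concl}

The completeness of the procedure of LHI rests on the identity \eqref{eq:cut}: once an assembly is
truncated at $x$, everything in it besides the participating terms collapses into one factor $q$,
which is free of $S$, and also of $x$ when $x$ is a participating head. Minimality is needed only to
ensure that the assembly contains the variables of $\Kb$.

The theorem has the scope that it has in \cite{lhi}. It concerns one elimination at a time, and
completeness is relative to assemblies. We do not address the best order of the eliminations, or the
conjecture of LHI that conditional independences offer no steps beyond joins and insertions.

\appendix

\section{Comparison with the proof of LHI}
\label{app:compare}

For $x\in\Hb$ and for $x\in\Rb$, the identities \eqref{eq:local} are respectively conditions (a) and
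(b) of \cite[Lemma~4.1]{lhi}. Starting from an arbitrary assembly, LHI reach them in four steps, for
which we give their numbering.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
  \item The assembly is sorted into topological order by exchanges of adjacent heads (Appendix~A.2).
  \item It is reduced to an assembly on $\Kb$, with some set $\Rb'$ of inserted variables. The product
    of the new inserted terms is shown to be free of $S$, and a descending induction passes this
    property to each factor (Proposition~2.5 and Appendix~A.1).
  \item A second descending induction derives (a) and (b) for $\Rb'$ (Lemma~4.1, extended to an
    arbitrary set of inserted variables).
  \item The two conditions are transferred from $\Rb'$ to $\Rb$, by comparing the two products of
    inserted terms and repeating the induction of step~2 (Corollary~6.1).
\end{enumerate}
Lemma~\ref{lem:trunc} replaces all four. It shares with step~2 the idea of summing out variables that
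the participating terms do not contain. Applied to the whole assembly, that summation controls only
the product of the inserted terms; applied after the truncation, it yields the single term that is
wanted, already with the conditioning set that the procedure uses. No intermediate assembly, and no
set $\Rb'$, is then needed.

The remaining computations are condensed from \cite{lhi}. Summing over $\Jb$ and dividing, in
Lemma~\ref{lem:join}, comes from their Theorem~3.1, the cancellation in Theorem~\ref{thm:main}(i) from
their Lemma~4.1, and the passage from \eqref{eq:local} to the tests in Theorem~\ref{thm:main}(ii) from
their Proposition~5.1. For soundness, that proposition shows by weak union that every term absorbed so
far remains a chain-rule factor after each join. We need only the product \eqref{eq:inv}.

\end{document}
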